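\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dtv}{\operatorname{d_{TV}}}
\newcommand{\Raptor}{\textsc{Raptor}}
\newcommand{\Rappor}{\textsc{Rappor}}

\title{Two Rounds Test Them All: Near-Optimal Locally Private\\ Testing of Every Label-Invariant Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

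\begin{document}
\maketitle

\begin{abstract}
We show that a single locally differentially private mechanism is near-optimal for testing every label-invariant property of discrete distributions. The mechanism has two rounds, takes one bit from each user, and does not depend on the property. If any protocol, even a fully interactive one, tests a property at distance $\gamma$ with $n$ users, then the output of our mechanism on $\tilde O(n/\beta^2)$ users suffices to test it at distance $\gamma+\beta$. The proof characterizes the sample complexity by an approximate moment-matching problem. Its main ingredient is a level-one inequality for higher differences of the acceptance probability of a private protocol.

The characterization also gives the worst-case value of interaction and of public coins. At constant privacy and distance parameters, $\tilde O(n^{5/4})$ users suffice in one round, and $\tilde O(n^{3/2})$ suffice in one round without public coins. Both exponents are optimal. As an application, generalized uniformity testing on $k$ symbols takes $\tilde\Theta(k^{3/2})$ users, and testing for few distinct probabilities realizes each exponent $2-1/t$, $t=1,2,\dots$.
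\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), users randomize their data before a curator sees it. The randomization is usually chosen before anyone knows which hypotheses will be tested. Acharya, Canonne, Freitag, and Tyagi~\cite{ACFT19} showed that this can be expensive. At constant distance and privacy parameters, testing uniformity on $k$ symbols takes $\Theta(k^{3/2})$ reports from a general-purpose mechanism such as \Rappor~\cite{EPK14} or Hadamard Response. Their purpose-built mechanism \Raptor{}, which uses public coins, needs only $\Theta(k)$.

Their work leaves open whether each new property calls for a new mechanism. Interaction makes the question harder, since it can save an exponential number of users on some tasks~\cite{JMR20}. We ask the following.
\begin{quote}\it
Is there one general-purpose mechanism whose output is as good for testing as that of any protocol designed for the property at hand? If so, what determines the number of users?
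\end{quote}
We answer both questions for \emph{label-invariant} properties, that is, sets of distributions closed under permuting the alphabet. Examples are uniformity, uniformity on an unknown subset, identity up to relabeling, bounds on support size or entropy, and the tolerant versions of all of these.

\subsection{Algorithms and results}

The privacy parameter is $\eps\in(0,1]$ throughout. Here is an outline of the mechanism; Section~\ref{sec:upper} has the details.

\begin{algorithm}[H]
\caption{The general-purpose mechanism and its test}\label{alg:main}
\begin{algorithmic}[1]
\State \emph{First round.} Estimate every probability, and announce the set $B$ of light symbols.
\State \emph{Second round.} For $t=1,2,4,\dots$, hash $B$ into $t$ buckets with random phases. Use one-bit reports about the buckets to estimate the central moments of the light probabilities.
\State Let $\cC$ be the set of distributions consistent with these estimates.
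\State \emph{Test.} Given any property $\cP$, accept if $\cC\cap\cP\neq\emptyset$.
\end{algorithmic}
\end{algorithm}

\begin{result}[One mechanism for all properties]\label{r:univ}
Suppose some fully interactive $\eps$-LDP protocol tests a label-invariant property $\cP$ at distance $\gamma$ with $n$ users. Then, for every $\beta\in(0,1]$, Algorithm~\ref{alg:main} tests $\cP$ at distance $\gamma+\beta$ with $n\beta^{-2}\operatorname{polylog}(kn/\beta)$ users.
\end{result}

The event on which the algorithm succeeds does not depend on $\cP$. One run therefore answers all such testing questions simultaneously.

We prove this by identifying the quantity that governs the sample complexity. For a distribution $p$ on $[k]$ and $B\subseteq[k]$, let
\[
M_d(p,B)=\sum_{i\in B}\Bigl(p_i-\frac{p(B)}{|B|}\Bigr)^d .
\]

\begin{definition}\label{def:match}
A distribution $p$ \emph{matches} a distribution $q$ \emph{at scale} $\eta$ if there is a set $B$ such that $p_i=q_i$ outside $B$, $p_i,q_i\le\eta$ on $B$, and
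\[
|M_d(p,B)-M_d(q,B)|\le\eta^{d-1}\sqrt{\eta^2+M_2(q,B)}\qquad\text{for all integers }d\ge2 .
\]
The \emph{resolution} $\res(\cP,\gamma)$ is the infimum of the scales at which some $p$ that is $\gamma$-far from $\cP$ matches some $q\in\cP$.
\end{definition}

A match at one scale is also a match at every larger scale.

\begin{result}[Sample complexity of every label-invariant property]\label{r:formula}
Let $\cP$ be label-invariant and let $\eta=\res(\cP,\gamma)$. Every $\eps$-LDP test for $\cP$ at distance $\gamma$ needs $\tilde\Omega(1/(\eps^2\eta^2))$ users. Two rounds and $\tilde O(1/(\eps^2\beta^2\eta^2))$ users suffice at distance $\gamma+\beta$.
\end{result}

For uniformity, sequential interaction does no better than public coins~\cite{AJM20,BB20,ACLST22}. One might therefore hope to drop our second round. This is impossible in general, and we determine the cost.

\begin{result}[The value of interaction and of public coins]\label{r:rounds}
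In the setting of Result~\ref{r:univ}, one round suffices with $\tilde O(n\beta^{-2}+n(n\eps^2)^{1/4})$ users if public coins are available, and with $\tilde O(n\beta^{-2}+n(n\eps^2)^{1/2})$ users if they are not. Neither exponent can be lowered, even for constant $\gamma$ and $\beta$.
\end{result}

Thus the gap between $k$ and $k^{3/2}$ for uniformity is, up to logarithms and the slack $\beta$, the largest gap between interactive and private-coin testing that any label-invariant property can have.

Finally, we compute the resolution for a natural family. Let $\cP_{2r-1}$ consist of the distributions whose probabilities take at most $r$ distinct values. Let $\cP_{2r}$ consist of those whose probabilities take at most $r$ distinct \emph{nonzero} values. Then $\cP_1$ is uniformity, and $\cP_2$ is generalized uniformity~\cite{BC17}, that is, uniformity on an unknown subset.

\begin{result}[Few distinct probabilities]\label{r:few}
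For fixed $t\ge1$ and a small enough fixed distance, testing $\cP_t$ takes $\tilde\Theta(k^{2-1/t}/\eps^2)$ users. The upper bound uses two rounds, and the lower bound allows full interaction.
\end{result}

\begin{table}[ht]\centering
\begin{tabular}{|l|c|l|}\hline
Mechanism & Users & Exponent attained by\\\hline
Two rounds & $\tilde O(n)$ & every property\\
One round, public coins & $\tilde O(n^{5/4})$ & uniformity outside $\sqrt k$ heavy symbols\\
One round, private coins & $\tilde O(n^{3/2})$ & uniformity~\cite{ACFT19,ACT20}\\\hline
\end{tabular}
\caption{Users needed by a general-purpose mechanism for a label-invariant property of fully interactive sample complexity $n$, with $\eps$ and $\beta$ constant.}
\end{table}

\subsection{Proof techniques}

With $n$ users, probabilities above $\eta\approx1/(\eps\sqrt n)$ can be estimated one by one. We hash the remaining symbols into about $1+M_2/\eta^2$ buckets, so that the signal in each bucket is as large as the privacy noise. This gives $M_d$ with the error in Definition~\ref{def:match}, up to logarithmic factors in $\eta$. The case of one bucket and $d=2$ is essentially \Raptor.

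The main work is to show that no protocol can detect an error of this size. A hybrid argument that changes one probability at a time hides only an error of $\eta^d$. For generalized uniformity it would stop at $k^{4/3}$. We need a further square-root cancellation among the symbols, and it must come from the random labels alone. We cannot add noise to the probabilities, since that could take a distribution out of $\cP$.

For first differences, the cancellation is the level-one inequality: the degree-one Fourier coefficients of a bounded function of $m$ signs have absolute sum $O(\sqrt m)$. Theorem~\ref{thm:level} extends this to $d$-th differences when the function is the acceptance probability of a private protocol. To prove it, we write the likelihood of a transcript in Gaussian form and split the noise into $d$ parts. We then hide a separate random set of signs in each part. A $d$-th difference becomes a product of $d$ conditionally independent first differences, and the hidden signs control their correlations.

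\paragraph{On the range of parameters.}
All our general bounds hold for every $k,\gamma,\beta$. The two sides of Result~\ref{r:formula} agree up to logarithms when $1/\beta$ is polylogarithmic; we do not determine the best dependence on $\beta$. We have not optimized the logarithms. The estimates that define $\cC$ are computed in polynomial time, but the cost of deciding whether $\cC$ meets $\cP$ depends on $\cP$.

\subsection{Related prior work}

Our starting point is~\cite{ACFT19} and its journal version~\cite{ACFST21}, which treat identity and independence. The bound $\Omega(k^{3/2}/(\gamma^2\eps^2))$ for all private-coin uniformity tests is due to~\cite{ACT20}. Sequentially interactive identity testing is studied in~\cite{AJM20,BB20,ACLST22}. We know of no earlier characterization of locally private testing for all label-invariant properties. For generalized uniformity, the uniformity lower bound and private learning leave a gap between $k/\eps^2$ and $k^2/\eps^2$.

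Locally private estimation of power sums and related functionals is studied in~\cite{BI21,BRS23,BFS25}, and~\cite{BRS23} shows that interaction helps for the quadratic functional. The closest lower bound to ours is that of Issartel~\cite{Iss26}. He treats additive functionals under noninteractive mechanisms, using product priors whose first $\Omega(\log k)$ moments agree exactly. We need approximate agreement with the correct error, priors supported on the relabelings of one distribution, and full interaction.

Without privacy, the idea of a canonical tester for symmetric properties is due to P.~Valiant~\cite{Val11}, who assumes a continuity condition and proves optimality by approximate moment matching. Our overall plan follows his. Related uses of moments appear in~\cite{VV11,HJW18}. Nonprivate generalized uniformity testing takes $\Theta(k^{2/3})$ samples at constant distance~\cite{BC17,DKS18}.

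We borrow several tools. Estimating moments with random roots of unity is due to Ganguly~\cite{Gan04}. Controlling correlations by revealing or hiding random coordinates is the pinning method~\cite{Mon08,RT12,EM22}. Our splitting of the noise was suggested by the product structure behind lower bounds for Gap-Hamming and correlation estimation~\cite{CR12,HLPS19}. Section~\ref{sec:oneround} uses the rejection sampling of~\cite{BS15} and the perturbations of~\cite{Pan08}.

\section{Notation and Preliminaries}

Let $\Delta_k$ be the set of distributions on $[k]$, and let $\dtv(p,q)=\frac12\|p-q\|_1$. A distribution $p$ is \emph{$\gamma$-far} from $\cP\subseteq\Delta_k$ if $\dtv(p,q)>\gamma$ for all $q\in\cP$. A test at distance $\gamma$ accepts each $p\in\cP$, and rejects each $\gamma$-far $p$, with probability at least $2/3$. We always assume that both kinds of distribution exist. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $k,n,1/\eps,1/\beta,1/\eta$. We write $e_i$ for a standard basis vector and set $\alpha=\tanh(\eps/2)\le\eps/2$.

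\subsection{Local differential privacy}

There are $n$ users, holding independent samples $X_1,\dots,X_n$ from $p$. In a \emph{fully interactive} protocol they send randomized messages in any adaptive order, and each may speak many times. The protocol is $\eps$-LDP if changing one user's input changes the probability of any transcript by a factor of at most $e^\eps$. The transcript $\tau$ includes the public coins and the final decision. To simplify notation we take the set of transcripts to be countable. In a \emph{one-round} protocol all users speak once, simultaneously. In our two-round protocol each user also speaks only once.

The probability of a transcript is a product over its messages. Group the factors by user, and divide each group by the midpoint of its range. This gives
\begin{equation}\label{eq:product}
\Pr_p[\tau]=c_\tau\prod_{j=1}^n\bigl(1+\langle a_{\tau,j},p\rangle\bigr),\qquad c_\tau\ge0,\quad\|a_{\tau,j}\|_\infty\le\alpha .
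\end{equation}
The sum of the right side over $\tau$ is a polynomial equal to $1$ on $\Delta_k$. It therefore equals $1$ at every real vector with coordinate sum $1$.

For $|a|,|b|\le\alpha$ we have $(1+a)(1+b)\ge(1-\alpha^2)(1+\frac{a+b}2)^2$. Hence $\sum_\tau\sqrt{\Pr_p[\tau]\Pr_q[\tau]}\ge(1-\alpha^2)^{n/2}$, and the two transcript laws are within total variation distance $\alpha\sqrt n$. So every test satisfies
\begin{equation}\label{eq:trivial}
\eps\sqrt n\ge1/2 .
\end{equation}

\subsection{A warmup: private linear sketches}

An estimate $\hat Y$ of a complex vector $Y$ has \emph{noise $s$} if it is unbiased and $\E(\hat Y-Y)(\hat Y-Y)^*\preceq s^2I$. The following is a standard variant of \Raptor.

\begin{lemma}\label{lem:sketch}
Let $a_1,\dots,a_k\in\mathbb C^t$ be public vectors with $\|a_i\|_1\le2$, and let $s\le1$. Using public coins, $O(1/(\eps^2s^2))$ users sending one $\eps$-LDP bit each give an estimate of $\sum_ip_ia_i$ with noise $s$.
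\end{lemma}
\begin{proof}
View $a_i$ as a vector in $\R^{2t}$, with $\ell_1$ norm at most $3$. Each user gets a fresh public uniform vector $r\in\{\pm1\}^{2t}$ and sends $Z\in\{\pm1\}$ with mean $\alpha\langle r,a_X\rangle/3$. This is $\eps$-LDP because $(1+\alpha)/(1-\alpha)=e^\eps$. The vector $3Zr/\alpha$ has the required mean, and its second moment matrix is $9I/\alpha^2$. Average over the users.
\end{proof}

Taking $a_i=e_i$ gives a \emph{frequency estimate} with noise $s$. By Hoeffding's inequality, we may assume that each coordinate errs by more than $us$ with probability at most $2e^{-u^2/2}$. \Rappor{} gives the same guarantees with private coins. Indeed, its output bits have means affine in $p_i$ with slope $\alpha'=\tanh(\eps/4)$, and distinct bits have covariance $-\alpha'^2p_ip_j$~\cite{ACFT19}.

\section{Locally Private Testing using General-Purpose Mechanisms}\label{sec:upper}

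\begin{theorem}\label{thm:upper}
Let $\eta,\beta\in(0,1]$. There are $\eps$-LDP mechanisms, depending only on $k,\eps,\eta,\beta$, that output a set $\cC\subseteq\Delta_k$ with the following guarantee. With probability at least $2/3$, the true distribution $p$ lies in $\cC$, and every $q\in\cC$ is matched at scale $\eta$ by some $p'$ with $\dtv(p,p')\le\beta$. The number of users is
\begin{enumerate}
\item[(i)] $\tilde O(\eps^{-2}\beta^{-2}\eta^{-2})$ with two rounds and one bit per user;
\item[(ii)] $\tilde O(\eps^{-2}(\beta^{-2}\eta^{-2}+\eta^{-5/2}))$ with one round and public coins;
\item[(iii)] $\tilde O(\eps^{-2}(\beta^{-2}\eta^{-2}+\eta^{-3}))$ with one round and private coins.
\end{enumerate}
\end{theorem}

Suppose that no distribution $\gamma$-far from $\cP$ matches a member of $\cP$ at scale $\eta$. Then accepting when $\cC\cap\cP\ne\emptyset$ is a test at distance $\gamma+\beta$, because $p'$ is $\gamma$-far whenever $p$ is $(\gamma+\beta)$-far.

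\subsection{From estimates to a confidence set}

Set $\ell=\lceil C\ln(2k/(\beta\eta))\rceil$ for a large constant $C$, and $\theta=\eta/\ell^3$. Each mechanism computes a vector $\hat p$, which defines the light set $B=\{i:\hat p_i\le\theta/2\}$ and the heavy set $H=[k]\setminus B$. In this section we abbreviate $M_d(\cdot)=M_d(\cdot,B)$ and put $S=\theta^2+M_2(p)$. The mechanism also computes numbers $\hat m,\hat S,\hat M_2,\dots,\hat M_\ell$, with the aim that
\begin{enumerate}
\item[(a)] $\|\hat p-p\|_\infty\le\beta\theta/10$;
\item[(b)] $|\hat m-p(B)|\le\beta\sqrt\theta/10$;
\item[(c)] $|\hat M_d-M_d(p)|\le(\ell^2\theta)^{d-1}\hat S^{1/2}$ for $2\le d\le\ell$;
\item[(d)] $S\le\hat S\le2S$.
\end{enumerate}
Let $\cC$ be the set of distributions that satisfy (a)--(c) in place of $p$.

If $k\le5/\theta$, any two distributions satisfying (a) are within distance $\beta$. In that case we use (a) alone and take $p'=q$. So assume $k>5/\theta$. Then (a) implies
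\begin{equation}\label{eq:light}
\max_{i\in B}p_i\le\theta,\qquad M_2(p)\le\theta,\qquad|H|\le2.5/\theta\le|B| .
\end{equation}

\begin{lemma}\label{lem:conf}
If (a)--(d) hold, then $\cC$ has the guarantee of Theorem~\ref{thm:upper}.
\end{lemma}
\begin{proof}
Clearly $p\in\cC$. Let $q\in\cC$. Then $q_i\le\theta$ on $B$, $\sum_{i\in H}|p_i-q_i|\le\beta/2$, and $|p(B)-q(B)|\le\beta\sqrt\theta/5$. If $p(B)\le\beta/4$, then $\|p-q\|_1\le2\beta$ and we take $p'=q$.

Otherwise $\lambda=q(B)/p(B)$ satisfies $|\lambda-1|\le\sqrt\theta$. Let $p'$ equal $q$ on $H$ and $\lambda p$ on $B$. This is a distribution with $\|p-p'\|_1\le\beta$, and it is at most $2\theta$ on $B$. By~\eqref{eq:light},
\[
|M_d(p')-M_d(p)|=|\lambda^d-1|\,|M_d(p)|\le2^d\sqrt\theta\,\theta^{d-2}M_2(p)\le2^d\theta^{d-1}\sqrt S .
\]
For $d\le\ell$, conditions (c) and (d) give $|M_d(p)-M_d(q)|\le3(\ell^2\theta)^{d-1}\sqrt S$. The case $d=2$ yields
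\[
\sqrt S\le3\ell^2\theta+\sqrt{\theta^2+M_2(q)}\le2\sqrt{\eta^2+M_2(q)} .
\]
Hence $|M_d(p')-M_d(q)|\le8(\eta/\ell)^{d-1}\sqrt{\eta^2+M_2(q)}$ for $2\le d\le\ell$. For $d>\ell$ the difference is at most $2k(2\theta)^d\le\eta^d$.
\end{proof}

To obtain (a) and (b), take two independent frequency estimates $\hat p,\tilde p$ with noise $s=\beta\theta/(10\ell)$, and put $\hat m=1-\tilde p(H)$. Given $\hat p$, this has variance at most $|H|s^2$. So (a) and (b) hold with probability $1-O(\ell^{-2})$, at a cost of $\tilde O(\eps^{-2}\beta^{-2}\eta^{-2})$ users. We condition on these estimates, and use fresh users for (c) and (d).

\subsection{A mechanism with two rounds}

Fix a degree $d\ge2$ and a number of buckets $t$. Draw a uniformly random function $h\colon[k]\to[t]$ and independent uniform $d$-th roots of unity $\omega_i$. Define
\[
v_i=\omega_ie_{h(i)},\qquad\bar v=\frac1{|B|}\sum_{i\in B}v_i,\qquad Y=\sum_{i\in B}p_i(v_i-\bar v)=\sum_{i\in B}x_iv_i,
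\]
where $x_i=p_i-p(B)/|B|$. Given $(h,\omega)$, let $\hat Y^1,\dots,\hat Y^d$ be independent estimates of $Y$ with noise $s$. Our estimator is
\[
T_{d,t}=\operatorname{Re}\sum_{b=1}^t\prod_{r=1}^d\hat Y^r_b .
\]

\begin{lemma}\label{lem:moment}
If $s\le\theta$ and $M_2(p)\le t\theta^2$, then
\[
\E\,(T_{d,t}-M_d(p))^2\le(3d)^{2d}\theta^{2d-4}\bigl(ts^4+\theta^2M_2(p)\bigr).
\]
If the noise bound holds only on an event determined by $(h,\omega)$, the same is true of the expectation restricted to that event.
\end{lemma}
\begin{proof}
We have $\E\omega_i^a=0$ for $0<a<d$. So, given $h$, the variables $Y_b^d$ are independent and their means sum to $M_d(p)$. It follows that $\E|\sum_bY_b^d-M_d(p)|^2\le\sum_b\E|Y_b|^{2d}$.

Given $(h,\omega)$, the sum $\sum_b\prod_r\hat Y_b^r$ has mean $\sum_bY_b^d$. Each $\hat Y^r$ has second moment matrix at most $YY^*+s^2I$. By the Schur product theorem, the conditional variance of the sum is at most $\sum_b[(|Y_b|^2+s^2)^d-|Y_b|^{2d}]$. The total mean squared error is therefore at most $2^dt(s^{2d}+\E|Y_1|^{2d})$.

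Expand $\E|Y_1|^{2d}$, and group the terms by the partition of the $2d$ factors into equal indices. Partitions with a singleton contribute zero. A block of size $a\ge2$ contributes a factor of at most $\sum_i|x_i|^a/t\le\theta^aM_2(p)/(t\theta^2)$. Since $M_2(p)\le t\theta^2$, we get $\E|Y_1|^{2d}\le(2d)^{2d}\theta^{2d-2}M_2(p)/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
In the second round $B$ is public. Lemma~\ref{lem:sketch}, with $a_i=v_i-\bar v$ on $B$ and $a_i=0$ on $H$, gives estimates of $Y$ with noise $s=\theta$. Compute $T_{d,t}$ for all $2\le d\le\ell$ and all powers of two $t\le8/\theta$. Also compute a large constant number of extra copies of $T_{2,1}$. This takes $O(\ell^3/(\eps^2\theta^2))$ users.

Each extra copy has mean $M_2(p)$ and second moment at most $\E(Y_1^2+\theta^2)^2\le3S^2$. Their average $\bar T$ is thus within $S/3$ of $M_2(p)$ with probability $0.99$. In that case $\hat S=\frac32(\theta^2+\bar T)$ satisfies (d).

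Let $t$ be the least power of two with $t\ge\hat S/\theta^2$, and put $\hat M_d=T_{d,t}$. Then $S\le t\theta^2\le4S$, so the mean squared error is at most $5(3d)^{2d}\theta^{2d-2}S$. For $2\le d\le\ell$ we have $(3d)^d/\ell^{2d-2}=O(\ell^{-2})$. Chebyshev's inequality and a union bound now give (c) with probability $1-O(\ell^{-3})$.
\end{proof}

\subsection{Mechanisms with one round}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Use the single value $t=\lceil1/\theta\rceil$, so that $M_2(p)\le t\theta^2$. The users do not know $B$, but
\[
Y=\sum_{i\in[k]}p_iv_i-\bar v-\sum_{i\in H}p_i(v_i-\bar v).
\]
Estimate the first sum by Lemma~\ref{lem:sketch}, and substitute a fresh frequency estimate in the last sum. Neither step requires the users to know $B$.

We have $|H|\le2.5t$ and $\E\|\bar v\|_2^2=1/|B|$, with $|B|\ge|H|$. So, except with probability $O(\ell^{-2})$, no bucket receives more than $\ell$ heavy symbols and $|H|\|\bar v\|_2^2\le\ell^2$. On this event the map $z\mapsto\sum_{i\in H}z_i(v_i-\bar v)$ has operator norm at most $2\ell$. Hence $O(\ell^2/(\eps^2s^2))$ users give an estimate of $Y$ with noise $s$.

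Take $s=\theta^{5/4}$. Then $ts^4\le2\theta^4$, and Lemma~\ref{lem:moment} gives mean squared error at most $2(3d)^{2d}\theta^{2d-2}S$. For $d=2$ this is $O(S^2)$, so averaging a constant number of copies gives (d) as before. Condition (c) also follows as before.
\end{proof}

For private coins we use the matrix deviation inequality~\cite{LMPV17}. If $A$ is an $r\times k$ matrix of independent uniform signs, $g$ is a standard Gaussian vector, and $\mathcal T\subseteq\R^k$ is bounded, then
\[
\E\sup_{x\in\mathcal T}\bigl|\|Ax\|_2-\sqrt r\|x\|_2\bigr|=O\Bigl(\E\sup_{x\in\mathcal T}|\langle g,x\rangle|\Bigr).
\]
We may therefore fix in advance a sign matrix with $r=O(\ell/\theta^2)$ rows such that
\begin{equation}\label{eq:dev}
\bigl|\|Ax\|_2/\sqrt r-\|x\|_2\bigr|\le\theta/100\qquad\text{whenever }\|x\|_1\le3 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
Put $\kappa=\min(\beta\theta,\theta^{3/2})/10$. Use \Rappor{} for the frequency estimates. With $\tilde O(1/(\eps^2\kappa^2))$ users and an $\ell_\infty$ projection onto $\Delta_k$, we may take $\hat p$ to be a distribution with $\|\hat p-p\|_\infty\le\kappa$.

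For $d\ge3$ put $\hat M_d=M_d(\hat p)$. Let $x,\hat x$ be the centered restrictions of $p,\hat p$ to $B$. Their entries are at most $\theta$ in absolute value. Also $\|x-\hat x\|_\infty\le2\kappa$ and $\|x-\hat x\|_2^2\le\|p-\hat p\|_2^2\le2\kappa$. Therefore
\[
|\hat M_d-M_d(p)|\le2\kappa d\theta^{d-3}\sum_{i\in B}(x_i^2+\hat x_i^2)\le2\kappa d\theta^{d-3}(3M_2(p)+4\kappa)\le d\theta^{d-1}\sqrt S .
\]

For $d=2$, let $\hat q$ equal $\hat p$ on $H$ and $\hat m/|B|$ on $B$, and put $z=p-\hat q$. Then $\|z\|_1\le3$ and
\[
0\le\|z\|_2^2-M_2(p)\le|H|\kappa^2+(\hat m-p(B))^2/|B|\le\theta^2/30 .
\]
Each user privately picks a uniform row $j$, and sends $j$ together with a sign $Z$ of mean $\alpha A_{j,X}$. The vector $\sqrt rZe_j/\alpha$ has mean $Ap/\sqrt r$ and second moment matrix $I/\alpha^2$. Subtracting $A\hat q/\sqrt r$, we obtain two independent estimates of $Az/\sqrt r$ with noise $s$ from $O(1/(\eps^2s^2))$ users.

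Let $\hat M_2$ be their inner product. It has mean $\|Az\|_2^2/r$ and variance at most $rs^4+2s^2\|Az\|_2^2/r$. By~\eqref{eq:dev}, the mean is within $\theta\sqrt S/40$ of $\|z\|_2^2$. Taking $s^2=\theta^3/\ell$ makes the variance $O(\theta^2S/\ell)$. Thus $|\hat M_2-M_2(p)|\le\theta\sqrt S/3\le S/3$ with probability $0.99$. Setting $\hat S=\frac32(\theta^2+\hat M_2)$ gives (c) and (d).
\end{proof}

\section{Proofs of Optimality: Lower Bounds}

In this section and in the appendix, $L=\lceil C_0\ln(2kn)\rceil$ for a large constant $C_0$. In particular, $L$ exceeds any absolute constant we need, and $k,n\le e^{L/100}$.

\subsection{Lower bound for fully interactive protocols}

\begin{theorem}\label{thm:lower}
Suppose a fully interactive $\eps$-LDP protocol with $n$ users tests a label-invariant property $\cP$ at distance $\gamma$. Then no distribution $\gamma$-far from $\cP$ matches a member of $\cP$ at scale
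\[
\eta=\frac1{2L^{10}\eps\sqrt n}.
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give Result~\ref{r:formula}. Using this value of $\eta$ in Theorem~\ref{thm:upper} gives Result~\ref{r:univ} and the upper bounds of Result~\ref{r:rounds}.

We may assume that the protocol first relabels the alphabet by a public uniformly random permutation. Its acceptance probability $f(p)$ is then a symmetric function. We will show that $|f(p)-f(q)|=O(1/L)$ whenever $p$ matches $q$ at scale $\eta$. Put $\rho=L^8\eta$. By~\eqref{eq:trivial}, $\rho\le L^{-2}$.

\paragraph{A Gaussian form for the likelihood.}
Let $V=V_\tau$ be the $n\times k$ matrix with rows $L^2a_{\tau,j}$, where $a_{\tau,j}$ is as in~\eqref{eq:product}. Then
\begin{equation}\label{eq:V}
\|Vu\|_2\le1/\rho\qquad\text{whenever }\|u\|_1\le2 .
\end{equation}
Let $\nu$ be the measure on pairs $(\tau,y)$, $y\in\R^n$, with density $c_\tau\prod_j(1+y_j/L^2)_+$. Let $\varphi$ be the standard Gaussian density on $\R^n$, and let $g(\tau)$ indicate acceptance. Define
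\[
F(x)=\int g(\tau)\varphi(y-Vx)\,d\nu,\qquad F_1(x)=\int\varphi(y-Vx)\,d\nu .
\]
Because of the random relabeling, $F$ is symmetric. Write $\cD_a=\{x\in\R^k:\sum_ix_i=1,\ \|x\|_1\le a\}$. Call $u$ a \emph{direction} if $\sum_iu_i=0$ and $\|u\|_1\le2$.

\begin{lemma}\label{lem:gauss}
On $\cD_{3/2}$ we have $1\le F_1\le1+e^{-L^3}$. On $\Delta_k$ we have $|F-f|\le e^{-L^3}$. On $\cD_{7/5}$ we have $|\partial_u^dF|\le2\,d!\,\rho^{-d}$ for every direction $u$ and every $d\ge0$.
\end{lemma}
\begin{proof}
For $x\in\cD_{3/2}$, the number $b=1+\langle a_{\tau,j},x\rangle$ is at least $1/4$. The integral over $y_j$ equals $\E(b+Z/L^2)_+$ for a standard Gaussian $Z$, which lies in $[b,b+e^{-L^4/32}]$. So integrating over $y$ recovers the right side of~\eqref{eq:product} at $x$, up to a factor in $[1,1+e^{-L^3}]$. This proves the first two claims.

Now let $x\in\cD_{7/5}$ and let $\zeta$ be complex with $|\zeta|\le\rho$. By~\eqref{eq:V}, $|F(x+\zeta u)|\le e^{1/2}F_1(x+(\operatorname{Re}\zeta)u)\le2$. Cauchy's estimate gives the last claim.
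\end{proof}

The next inequality is the core of the lower bound. Applying Lemma~\ref{lem:gauss} term by term would give a factor $m$ in place of $\sqrt m$.

\begin{theorem}[Level-one inequality for higher differences]\label{thm:level}
Let $m\le k$, $1\le d\le L$, and $e^{-L}\rho\le\delta\le\rho/L^3$. Let $u_1,\dots,u_m$ be directions and let $0\le\delta_l\le\delta$. Suppose that $x_\sigma=x_0+\sum_l\sigma_l\delta_lu_l$ lies in $\cD_{5/4}$ for every $\sigma\in\{\pm1\}^m$. Put $z_l=-2\sigma_l\delta_lu_l$ and
\[
\Delta_l^dF(x_\sigma)=\sum_{i=0}^d(-1)^{d-i}\binom diF(x_\sigma+iz_l).
\]
Then, for uniform $\sigma$ and any functions $c_l\colon\{\pm1\}\to[-1,1]$,
\[
\Bigl|\E_\sigma\sum_{l=1}^mc_l(\sigma_l)\Delta_l^dF(x_\sigma)\Bigr|\le L^2(L^3\delta/\rho)^{d-1}\sqrt m .
\]
\end{theorem}

The proof is in Appendix~\ref{app:level}.

\paragraph{The effect of one coordinate.}
Consider the following setup. We have a set $J\subseteq[k]$ of size $j\ge2$, whose elements we number $1,\dots,j$. The coordinates outside $J$ are fixed, nonnegative, and sum to $1-jc'$. A number $c\in[0,\eta]$ satisfies $jc\le1$ and $j|c-c'|\le1/100$. Finally, $\mu$ is a mean-zero law on $[-c,\eta-c]$, with variance $v$.

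For $\xi\in\R^j$ with average $\bar\xi$, complete the fixed coordinates to a vector $x(\xi)$ by setting
\[
x_i=c'+\xi_i-\bar\xi\qquad(i\in J).
\]
Let $\Phi(\xi)=F(x(\xi))$. We set $\Phi$ and its partial derivatives to zero when $x(\xi)\notin\cD_{7/5}$. Changing $\xi_i$ moves $x$ along the direction $e_i-\mathbf 1_J/j$.

Let the $\xi_i$ be independent with law $\mu$. The negative entries of $x(\xi)$ have total absolute value at most $j|c-c'|+|\sum_i\xi_i|$. Hence $x(\xi)\in\cD_{5/4}$ whenever $|\sum_i\xi_i|\le1/10$. We also have $|\xi_i|\le\eta$, $\E|\xi_i|\le2c$, and $jv\le j\eta c\le\eta\le L^{-10}$. By Bernstein's inequality, a partial sum of the $\xi_i$ or of the $|\xi_i|$ deviates from its mean by more than $1/100$ with probability at most $e^{-L^2}$.

\begin{lemma}\label{lem:response}
Let $G(\zeta)=\E\,\Phi(\zeta,\xi_2,\dots,\xi_j)$. There is a polynomial $\sum_{r=0}^Lg_r\zeta^r$ within $e^{-L}$ of $G$ on $[-2\eta,2\eta]$ such that
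\[
|g_r|\le\frac{L^3(L^3/\rho)^{r-1}}{\sqrt{\rho^2+jv}}\qquad(r\ge1).
\]
\end{lemma}
\begin{proof}
Suppose first that $jv\le\rho^2$. Restrict to the event $|\sum_{i\ge2}\xi_i|\le1/20$ and take the Taylor polynomial at $\zeta=0$. Lemma~\ref{lem:gauss} gives $|g_r|\le2\rho^{-r}$ and an error of at most $2(2\eta/\rho)^{L+1}+2e^{-L^2}$, which suffices.

Now suppose $jv>\rho^2$. Let $I\subseteq J$ have size $\lceil j/100\rceil$, and draw an independent copy $\xi_l'$ of $\xi_l$ for each $l\in I$. Put $h_l=\xi_l'-\xi_l$. We have $\E h_l^2=2v$, and the values $|h_l|\le\sqrt v$ contribute at most $v$. The remaining range $(\sqrt v,\eta]$ is covered by at most $L$ dyadic intervals. So for some $\delta\in[\sqrt v,\eta]$,
\[
\pi:=\Pr[\delta<|h_l|\le2\delta]\ge\frac v{4L\delta^2}\ge\frac1{4Lk}.
\]
Note that $\delta\ge\rho/\sqrt k$, so $\delta$ is in the range allowed by Theorem~\ref{thm:level}. Let $A=\{l\in I:\delta<|h_l|\le2\delta\}$, and let $\xi^{l\to\zeta}$ be $\xi$ with its $l$-th entry replaced by $\zeta$. By symmetry and independence,
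\begin{equation}\label{eq:G}
G(\zeta)=\frac1{\pi|I|}\,\E\sum_{l\in A}\Phi(\xi^{l\to\zeta}).
\end{equation}
Restrict this expectation to the event
\[
\cE=\Bigl\{\Bigl|\sum_{i\in J\setminus I}\xi_i\Bigr|+\sum_{l\in I}(|\xi_l|+|\xi_l'|)\le1/10\Bigr\}.
\]
The second sum has mean at most $0.04+4\eta$, so the restriction costs $O(e^{-L^2}/\pi)$.

On $\cE$, interpolate in $\zeta$ at the nodes $\xi_l+ih_l$, $0\le i\le L$. By Newton's formula and Lemma~\ref{lem:gauss},
\[
\Bigl|\Phi(\xi^{l\to\zeta})-\sum_{d=0}^L\binom{(\zeta-\xi_l)/h_l}{d}\Delta_l^d\Phi(\xi)\Bigr|\le2(3L\eta/\rho)^{L+1},
\]
where $\Delta_l$ is the difference with step $h_l$ in coordinate $l$. Substituting into~\eqref{eq:G} defines our polynomial, and the total error is below $e^{-L}$.

For $l\in A$, the coefficient of $\zeta^r$ in the $d$-th binomial depends only on $(\xi_l,\xi'_l)$. Its absolute value is at most $(3L\eta)^{d-r}/((d-r)!\,\delta^d)$. Condition on everything except the order within each pair $\{\xi_l,\xi_l'\}$, $l\in A$. This determines $A$ and $\cE$. The orders are independent uniform signs, and on $\cE$ every choice of signs gives a point of $\cD_{5/4}$. So Theorem~\ref{thm:level} applies with $m=|A|$ and $\delta_l=|h_l|/2$. Since $\E\sqrt{|A|}\le\sqrt{\pi|I|}$,
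\[
|g_r|\le\frac1{\sqrt{\pi|I|}}\sum_{d=r}^L\frac{(3L\eta)^{d-r}}{(d-r)!\,\delta^d}\,L^2\Bigl(\frac{L^3\delta}\rho\Bigr)^{d-1}\le\frac{L^2(L^3/\rho)^{r-1}e^{3L^4\eta/\rho}}{\delta\sqrt{\pi|I|}} .
\]
Finally, $\delta^2\pi|I|\ge jv/(400L)\ge(\rho^2+jv)/(800L)$.
\end{proof}

Write $m_r$ for the $r$-th moment of a law. For any mean-zero laws $\mu',\mu''$ on $[-2\eta,2\eta]$, the lemma gives
\begin{equation}\label{eq:swap}
\Bigl|\int G\,d(\mu'-\mu'')\Bigr|\le2e^{-L}+\frac{L^3}{\sqrt{\rho^2+jv}}\sum_{r=2}^L(L^3/\rho)^{r-1}|m_r(\mu')-m_r(\mu'')| .
\end{equation}

\paragraph{From a fixed distribution to independent coordinates.}
Let $q\in\Delta_k$ be at most $\eta$ on a set $B$ of size $b\ge2$, and put $c=q(B)/b$. Let $\mu_q$ be the law of $q_i-c$ for uniform $i\in B$. Write $F_B(\mu)=\E\Phi(\xi)$ for the setup above with $J=B$ and the outside coordinates taken from $q$.

\begin{lemma}\label{lem:iid}
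$|F(q)-F_B(\mu_q)|=O(1/L)$.
\end{lemma}
\begin{proof}
Let $\mu=\mu_q$. We may assume that its variance $v$ is positive. For a uniformly random $j$-subset $J\subseteq B$, fix the coordinates outside $J$ at their values in $q$, so that $c'=q(J)/j$. Let $H_j=\E\Phi(\xi)$, averaged also over $J$. Then $H_1=F(q)$ and $H_b=F_B(\mu)$. It suffices to prove
\begin{equation}\label{eq:step}
|H_j-H_{j-1}|=O\bigl(L^{-2}/j+e^{-L}\bigr).
\end{equation}
Bernstein's inequality also holds for sampling without replacement~\cite{Hoe63}. We may thus discard the sets $J$ with $j|c-c'|>1/100$, at a cost of $O(e^{-L^2})$.

Pick a uniform $i\in J$ and put $Z=\frac j{j-1}(q_i-c')$. Given $J$, this variable has mean zero and lies in $[-2\eta,2\eta]$. Let $\xi_-=(\xi_2,\dots,\xi_j)$, and let $a$ be its average. The vector $x(Z+a,\xi_-)$ has first coordinate $q_i$, and its other coordinates in $J$ are $\xi_l-a+(jc'-q_i)/(j-1)$. By symmetry, $H_{j-1}=\E\Phi(Z+a,\xi_-)$. Therefore
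\[
H_{j-1}-H_j=\underbrace{\E[G(Z)-G(\xi_1)]}_{\rm I}+\underbrace{\E[\Phi(Z+a,\xi_-)-\Phi(Z,\xi_-)]}_{\rm II}.
\]

Let $\mu_J$ be the law of $Z$ given $J$. We have $Z-(q_i-c)=(q_i-c')/(j-1)+c-c'$, so $\E|Z-(q_i-c)|\le3\sqrt{v/j}$. For a $1$-Lipschitz function $\psi$, the average of $\psi(q_i-c)$ over $J$ has variance at most $v/j$. Hence
\[
\E_J|m_r(\mu_J)-m_r(\mu)|\le4r(2\eta)^{r-1}\sqrt{v/j}.
\]
Applying the variance bound to distribution functions in the same way gives $\E_JW_1(\mu_J,\mu)\le4\eta/\sqrt j$, where $W_1$ is the Wasserstein distance. By~\eqref{eq:swap},
\[
|{\rm I}|=O\bigl(L^6\eta/(\rho j)+e^{-L}\bigr)=O\bigl(L^{-2}/j+e^{-L}\bigr).
\]

We turn to II. Except with probability $e^{-L^2}$ over $\xi_-$, the function $\Phi(\cdot,\xi_-)$ is smooth on $[-3\eta,3\eta]$ with $|\partial_1^2\Phi|\le4/\rho^2$. Also $\E a^2=v/(j-1)$, and $|\partial_1\Phi|\le2/\rho$ everywhere. Apply Taylor's formula in $a$. Then couple $Z$ optimally with $\xi_1$ given $J$, independently of $\xi_-$. These two steps give
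\[
{\rm II}=\E[a\,\partial_1\Phi(\xi)]+O\bigl(\eta^2/(\rho^2j)+e^{-L^2}\bigr).
\]
Now write $a=(j\bar\xi-\xi_1)/(j-1)$. Adding a constant to all the $\xi_i$ does not change $\Phi$, so $\sum_i\partial_i\Phi=0$. By exchangeability, $\E[\bar\xi\,\partial_1\Phi]=0$. Since $\xi_1$ has mean zero,
\[
\E[\xi_1\partial_1\Phi(\xi)]=\E\bigl[\xi_1\bigl(\partial_1\Phi(\xi_1,\xi_-)-\partial_1\Phi(0,\xi_-)\bigr)\bigr]=O\bigl(\eta^2/\rho^2+e^{-L^2}\bigr).
\]
This proves~\eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $p$ matches $q$ at scale $\eta$ on the set $B$. If $b=|B|\le1$ then $p=q$, so assume $b\ge2$. For $s\in[0,1]$ put $\mu_s=(1-s)\mu_q+s\mu_p$. Its variance is at least $(1-s)M_2(q,B)/b$. Let $G_s$ be the function of Lemma~\ref{lem:response} for $J=B$ and $\mu_s$. By symmetry,
\[
\frac d{ds}F_B(\mu_s)=b\int G_s\,d(\mu_p-\mu_q).
\]
We have $b\,m_r(\mu_p)=M_r(p,B)$, and likewise for $q$. So~\eqref{eq:swap} and Definition~\ref{def:match} bound this derivative in absolute value by
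\[
2ke^{-L}+\frac{L^3\sqrt{\eta^2+M_2(q,B)}}{\sqrt{\rho^2+(1-s)M_2(q,B)}}\sum_{r\ge2}(L^3\eta/\rho)^{r-1}=O\Bigl(\frac{L^{-2}}{\sqrt{1-s}}\Bigr).
\]
Integrate over $s$, and apply Lemmas~\ref{lem:gauss} and~\ref{lem:iid} to both $p$ and $q$. We obtain $|f(p)-f(q)|=O(1/L)<1/3$. Hence it cannot be that $q\in\cP$ while $p$ is $\gamma$-far from $\cP$.
\end{proof}

\subsection{Lower bound for one round}\label{sec:oneround}

At constant distance, uniformity can be tested with $O(k/\eps^2)$ users~\cite{ACFT19}, while one-round private-coin tests need $\Omega(k^{3/2}/\eps^2)$~\cite{ACT20}. So the private-coin exponent in Result~\ref{r:rounds} is optimal. For public coins we need a different property.

Let $k=h^2$ with $h\ge4$ even, and put $c=1/(2(k-h))$. Let $\mathcal Q$ consist of the distributions that have $h$ probabilities in $[\frac1{4h},\frac3{4h}]$ and all others equal to $c$.

\begin{theorem}\label{thm:oneround}
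For fixed $\gamma\in(0,1/4)$, the property $\mathcal Q$ can be tested with $\tilde O(k/\eps^2)$ users in two rounds. Every one-round public-coin test needs $\tilde\Omega(k^{5/4}/\eps^2)$ users.
\end{theorem}
\begin{proof}
Suppose $p$ matches $q\in\mathcal Q$ at a scale $\eta<1/(4h)$. Then $q$ is constant on $B$, so $\|p-q\|_2^2=M_2(p,B)\le\eta^2$. Thus $\res(\mathcal Q,\gamma/2)=\Omega(k^{-1/2})$, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, we first reduce to a Gaussian observation whose matrix is independent of $p$. Draw the public coins, and let $W_j$ be the channel of user $j$. Draw $L$ candidate messages from $W_j(\cdot\mid1)$. For a candidate $z$, put $a_i=W_j(z\mid i)/(4W_j(z\mid1))-1/4$, so that $\|a\|_\infty\le\eps/2$. Keep the candidate with probability $1/4+\langle a,p\rangle\in[1/(4e),e/4]$. Some candidate is kept except with probability $(3/4)^L$, and the first one kept has the law of the user's message.

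Given a sample $y$ from $N(L\langle a,p\rangle,1)$, we can instead keep the candidate with probability $1/4+y/L$, clipped to $[0,1]$. This changes the probability by $e^{-\Omega(L^2)}$. So, up to total variation $0.01$, the transcript can be simulated from a sample of $N(Vp,I)$, where $V$ is a known random matrix whose law does not depend on $p$. For this proof, put
\[
\rho=\min\bigl\{1/(\eps L^{3/2}\sqrt n),\ 1/(hL)\bigr\},\qquad v_l=\rho V(e_{2l-1}-e_{2l})\quad(1\le l\le m:=k/2).
\]
Then $\|v_l\|_2\le1$.

Choose a uniformly random set $S$ of $h/2$ pairs, and reveal it to the tester. Give pair $l\in S$ the probabilities $\frac1{2h}\pm\rho g_l$, with independent standard Gaussians $g_l$. These lie in the required interval except with negligible probability. Under the null hypothesis, every other probability is $c$. Under the alternative, each other pair has probabilities $c\pm\sigma_lc$, with uniform signs $\sigma_l$. All entries of a member of $\mathcal Q$ are at least $c$, so the alternative is at distance at least $1/4$ from $\mathcal Q$.

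Fix $V$ and $S$. The null observation is Gaussian with covariance $\Sigma=I+\sum_{l\in S}v_lv_l^T$. The alternative shifts it by $(c/\rho)\sum_{l\notin S}\sigma_lv_l$. Let $C=(v_l^T\Sigma^{-1}v_{l'})_{l,l'\notin S}$ and $\lambda=(c/\rho)^2$. If $\lambda\|C\|_F\le1/2$, then comparing signs with Gaussians gives
\[
1+\chi^2=\E_{\sigma,\sigma'}e^{\lambda\sigma^TC\sigma'}\le\det(I-\lambda^2C^2)^{-1/2}\le e^{\lambda^2\|C\|_F^2}.
\]
In all cases, then, the total variation distance is $O(\lambda\|C\|_F)$.

Grow $S$ one random pair at a time. Adding $j$ decreases $C_{ll}$ by $C_{lj}^2/(1+C_{jj})\ge C_{lj}^2/2$. So the expected average diagonal entry, which stays in $[0,1]$, drops by at least $\E\sum_{l\ne j}C_{lj}^2/(2m^2)$. At one of the $h/2$ steps we must therefore have $\E\|C\|_F^2\le4m^2/h+m$. This bound persists, since later steps only pass to principal submatrices and decrease $C$ in the positive semidefinite order.

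The expected total variation distance is thus $O(\lambda m/\sqrt h)=O(\rho^{-2}k^{-5/4})$. A test forces $\rho^{-2}=\Omega(k^{5/4})$. So either $n=\Omega(k^{5/4}/(\eps^2L^3))$, or $k=O(L^8)$. In the second case the claim follows from~\eqref{eq:trivial}.
\end{proof}

\section{Testing for Few Distinct Probabilities}

Result~\ref{r:few} follows from Result~\ref{r:formula} and the next theorem. Constants in this section may depend on $t$ and $\gamma$.

\begin{theorem}
Fix $t\ge1$, put $r=\lceil t/2\rceil$, and fix $0<\gamma<1/(16(r+1))$. As $k\to\infty$,
\[
\res(\cP_t,\gamma)=\Theta\bigl(k^{-1+1/(2t)}\bigr).
\]
\end{theorem}
\begin{proof}
We first construct a match at scale $\eta=Ck^{-1+1/(2t)}$, for a large constant $C$. Let $p_i=(2i-1)/k^2$. Given any $r+1$ real numbers, at least half of the $p_i$ are at distance at least $1/(4(r+1)k)$ from all of them. Hence $p$ is $\gamma$-far from $\cP_t$.

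Apply Gauss quadrature to the uniform law on $[0,2]$ if $t$ is odd, and Gauss--Radau quadrature if $t$ is even. This gives a law on $[0,2]$ with the same first $t$ moments. It has $r$ atoms, together with an atom at $0$ if $t$ is even. Round its weights to multiples of $1/k$, use the atoms as the entries of a vector in $\R^k$, and normalize. The result is some $q\in\cP_t$ with entries at most $3/k$.

Take $B=[k]$. The moments $M_d$ of $p$ and $q$ differ by $O(k^{-d})$ for $d\le t$, and by at most $2k(3/k)^d$ for $d>t$. Moreover $\eta^2+M_2(q,B)=\Omega(1/k)$: the first term ensures this if $t=1$, and the second if $t\ge2$. Since $\eta^tk^{-1/2}=C^tk^{-t}$ and $\eta\ge C/k$, Definition~\ref{def:match} is satisfied.

Conversely, suppose that $p$ matches $q\in\cP_t$ on $B$ at scale $\eta=c_0k^{-1+1/(2t)}$, for a small constant $c_0$. We may assume $q(B)>0$. List the values of $q$ on $B$ as $z_1,\dots,z_r$, with repetitions if needed, omitting zero if $t$ is even. Let $z$ be the largest. Define
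\[
w(x)=\prod_{j=1}^r(x-z_j)^2\quad(t\text{ odd}),\qquad w(x)=x\prod_{j=1}^r(x-z_j)^2\quad(t\text{ even}).
\]
This polynomial has degree $t+1$, is nonnegative on $[0,\infty)$, and vanishes at $q_i$ for all $i\in B$. In its expansion around $q(B)/|B|$, the coefficient of degree $d$ is $O(\eta^{t+1-d})$. Since $M_2(q,B)\le z$ and $\eta^2\le1/k$, the match gives
\[
\sum_{i\in B}w(p_i)=\sum_{i\in B}\bigl(w(p_i)-w(q_i)\bigr)=O\bigl(\eta^t\sqrt{z+1/k}\bigr).
\]
Let $D(x)$ be the distance from $x\ge0$ to the nearest root of $w$. Suppose $D(x)\ge\frac\gamma8(x+1/k)$. Then each linear factor of $w(x)$ has absolute value at least $D(x)\ge\gamma/(8k)$, and $|x-z|\ge\frac\gamma{16}(z+1/k)$. So $w(x)=\Omega(D(x)(z+1/k)k^{1-t})$. It follows that
\[
\sum_{i\in B}D(p_i)\le\frac\gamma4+O\Bigl(\frac{\eta^tk^{t-1}}{\sqrt{z+1/k}}\Bigr)\le\frac\gamma4+O(c_0^t)\le\frac\gamma2 .
\]
Round each $p_i$, $i\in B$, to the nearest root, and normalize the resulting vector. This gives a member of $\cP_t$ within $\ell_1$ distance $\gamma$ of $p$. So $p$ is not $\gamma$-far from $\cP_t$.
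\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:level}}\label{app:level}

If $m<4d$, Lemma~\ref{lem:gauss} bounds the left side by $8d\cdot d!\,(2\delta/\rho)^d$, which suffices. So assume $m\ge4d$, and set
\[
m_0=\lfloor m/(4d)\rfloor\ge m/(8d),\qquad\lambda=2\delta/\rho,\qquad\Lambda=L^2\lambda\le2/L .
\]
Write $c_l=c_l(\sigma_l)$ and $b_l=Vz_l$. By~\eqref{eq:V}, $\|b_l\|_2\le\lambda$.

\paragraph{Splitting the noise.}
Draw $(\sigma,\tau,y)$ with density $A^{-1}2^{-m}\varphi(y-Vx_\sigma)$ with respect to the product of counting measure and $\nu$. By Lemma~\ref{lem:gauss}, the normalizing constant $A$ lies in $[1,1+e^{-L^3}]$. Next draw independent $N(0,I/d)$ vectors $w^1,\dots,w^d$, conditioned to have sum $y-Vx_\sigma$. We write $\E$ for expectation in this space, and keep $\E_\sigma$ for the uniform law on $\sigma$.

Let $\psi$ be the density of $N(0,I/d)$, and define
\[
E_r(b)=\frac{\psi(w^r-b)}{\psi(w^r)}=\exp\bigl(d\langle w^r,b\rangle-d\|b\|_2^2/2\bigr).
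\]
The $d$-fold convolution of $\psi$ is $\varphi$. So, for vectors $z^1,\dots,z^d$ and a weight $\chi$ that depend only on $\sigma$,
\begin{equation}\label{eq:split}
\E\Bigl[\chi\,g(\tau)\prod_rE_r(Vz^r)\Bigr]=A^{-1}\E_\sigma\Bigl[\chi\,F\Bigl(x_\sigma+\sum_rz^r\Bigr)\Bigr].
\end{equation}
The same identity holds with $1$ and $F_1$ in place of $g$ and $F$.

\paragraph{Hiding signs.}
Let $S_1,\dots,S_d\subseteq[m]$ be disjoint sets, chosen independently of everything above. Let $W$ be the complement of their union, and put
\[
y^r=w^r+\sum_{l\in S_r}\sigma_l\delta_lVu_l .
\]
Let $\cG$ be the $\sigma$-algebra generated by the sets, $\tau$, $y$, $(\sigma_l)_{l\in W}$, and $y^1,\dots,y^d$.

The joint density of $(\sigma,\tau,y,w^1,\dots,w^{d-1})$ is proportional to $\prod_r\psi(w^r)$. Passing from $w^r$ to $y^r$ is a translation, and $\sum_ry^r$ is determined by $\tau$, $y$, and the signs in $W$. Hence, given $\cG$, the blocks $\sigma_{S_r}$ are independent, with probabilities proportional to $\psi(y^r-\sum_{l\in S_r}\sigma_l\delta_lVu_l)$. Let $Z_r(y^r)$ be the sum of these weights. For $\cG$-measurable $b$,
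\[
R_r(b):=\frac{Z_r(y^r-b)}{Z_r(y^r)}=\E[E_r(b)\mid\cG].
\]
The function $R_r$ depends only on $V$, $S_r$, and $y^r$. For $l,l'\notin S_r$, define
\[
\Theta^r_l=R_r(b_l)-1,\qquad C^r_{ll'}=R_r(b_l)R_r(b_{l'})-R_r(b_l+b_{l'}).
\]
Neither depends on the other sets. For $l,l'\in W$ we have
\begin{equation}\label{eq:second}
\Theta^r_l\Theta^r_{l'}-C^r_{ll'}=\E\bigl[E_r(b_l+b_{l'})-E_r(b_l)-E_r(b_{l'})+1\mid\cG\bigr].
\end{equation}

Now choose the sizes $|S_r|$ independently and uniformly from $\{m_0,\dots,2m_0-1\}$. Given the sizes, choose the disjoint sets uniformly. Then $\Pr[l\in W]\ge1/2$, and this probability does not depend on $l$. Let
\[
U=\sum_{l\in W}c_l\prod_r\Theta_l^r .
\]
Conditional independence and~\eqref{eq:split} give
\begin{equation}\label{eq:first}
\E[g(\tau)U]=A^{-1}\Pr[1\in W]\;\E_\sigma\sum_lc_l\Delta_l^dF(x_\sigma).
\end{equation}
So it suffices to bound $\E U^2$.

Apply the same argument to~\eqref{eq:second}, with $F_1$ in place of $F$. This produces the differences $\Delta_l^d\Delta_{l'}^dF_1(x_\sigma)$. They nearly vanish, because $F_1$ is within $e^{-L^3}$ of a constant on $\cD_{3/2}$. Thus
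\begin{equation}\label{eq:null}
\Bigl|\E\sum_{l,l'\in W}c_lc_{l'}\prod_r\bigl(\Theta_l^r\Theta_{l'}^r-C^r_{ll'}\bigr)\Bigr|\le m^24^de^{-L^3}\le\Lambda^{2d-2},
\end{equation}
where the last step uses $\delta\ge e^{-L}\rho$. When the product is expanded, the term with no factor $C$ is $\E U^2$. We will bound the terms with one such factor from one side, and the remaining terms in absolute value.

\paragraph{Moment bounds.}
Let $Q=10L$, and let $\|\cdot\|_Q$ denote the $L^Q$ norm of a random variable. We claim that, for any fixed sets and $l,l'\notin S_r$,
\begin{equation}\label{eq:moments}
\|\Theta_l^r\|_Q\le\Lambda,\qquad\|C^r_{ll'}\|_Q\le\Lambda^2 .
\end{equation}
Put $X=d\langle w^r,b_l\rangle$ and $s=1/(\lambda\sqrt d)\ge4Q$. Since $\|sz_l\|_1\le2\rho$, identity~\eqref{eq:split} for $F_1$ gives $\E E_r(\pm sb_l)\le2$. Hence $\E e^{s|X|}\le8$, and
\[
\|E_r(b_l)-1\|_{2Q}\le\bigl\|(|X|+d\lambda^2)e^{|X|}\bigr\|_{2Q}=O(L^{3/2}\lambda).
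\]
The variable inside the conditional expectation in~\eqref{eq:second} equals
\[
(E_r(b_l)-1)(E_r(b_{l'})-1)+E_r(b_l)E_r(b_{l'})\bigl(e^{-d\langle b_l,b_{l'}\rangle}-1\bigr),
\]
so its $L^Q$ norm is $O(L^3\lambda^2)$. Take the other sets to be empty, so that $l,l'\in W$. Conditional expectation does not increase these norms, and~\eqref{eq:moments} follows.

\paragraph{Hiding one more sign.}
Fix $r$ and the other sets, and drop the index $r$ from $R$ and $C$. Move one element $j$ from $W$ to $S_r$, and mark the new quantities with a plus sign. Then $\cG$ is generated by $\cG^+$ and $\sigma_j$. Also $R^+(b)=\E[R(b)\mid\cG^+]$ for $\cG^+$-measurable $b$.

With $\cG^+$ fixed, flipping $\sigma_j$ replaces $y^r$ by $y^r-b_j$. The conditional odds of the flipped value against the actual value are therefore $R_j:=R(b_j)$. The flip changes $R(b_l)$ to
\[
R(b_l+b_j)/R_j=R(b_l)-C_{lj}/R_j .
\]
Let $a$ be a $\cG^+$-measurable vector supported on $W\setminus\{j\}$. By the definition of $C$,
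\[
a^TC^+a=\E[a^TCa\mid\cG^+]-\operatorname{Var}\Bigl(\sum_la_lR(b_l)\Bigm|\cG^+\Bigr).
\]
Evaluating this two-point variance gives
\begin{equation}\label{eq:pin}
\E\,a^TC^+a=\E\,a^TCa-\E\frac{(Ca)_j^2}{R_j(1+R_j)^2}.
\end{equation}

We use~\eqref{eq:pin} twice. In both uses, we grow $S_r$ from the empty set by adding a uniform element of $W$ at each step. A subscript $t$ refers to the state after $t$ steps. For $t\le2m_0$, the size $m_t=|W_t|$ lies in $[m/2,m]$.

\paragraph{A bound on the entries of $C$.}
The expected average of the diagonal entries $C_{ll}$, $l\in W_t$, stays in $[-\Lambda^2,\Lambda^2]$. By~\eqref{eq:pin} with $a=e_l$, each step decreases it by at least
\[
m^{-2}\,\E\sum_{l\ne j\in W_t}\frac{C_{lj}^2}{R_j(1+R_j)^2}.
\]
Averaging over $m_0\le t<2m_0$ shows that, for our random sets,
\begin{equation}\label{eq:frob}
\E\sum_{l\ne j\in W}\frac{(C^r_{lj})^2}{R_j(1+R_j)^2}\le\frac{2\Lambda^2m^2}{m_0}\le16dm\Lambda^2 .
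\end{equation}

\paragraph{A one-sided bound on a quadratic form.}
Let $a_l=c_l\prod_{r'\ne r}\Theta_l^{r'}$. These coefficients do not change as $S_r$ grows. Put $\Gamma=\Lambda^{2d-2}$ and
\[
\phi_t=\frac1{m\Gamma}\,\E\sum_{l,l'\in W_t}a_la_{l'}C_{ll'} .
\]
By H\"older's inequality and~\eqref{eq:moments}, for any fixed sets we have $\E a_j^2|C_{jj}|\le\Gamma$ and $\E a_j^2R_j(1+R_j)^2\le18\Gamma$.

Let $a^{(j)}$ be the restriction of $a$ to $W_t\setminus\{j\}$. It remains measurable after $\sigma_j$ is hidden, so~\eqref{eq:pin} applies to it. Averaged over $j\in W_t$, the first term on the right of~\eqref{eq:pin} is at most $(1-2/m_t)m\Gamma\phi_t+\Gamma$. For the second term, note that
\[
\E\sum_{j\in W_t}a_j(Ca^{(j)})_j\ge m\Gamma(\phi_t-1).
\]
By Cauchy--Schwarz,
\[
\frac1{m_t}\E\sum_{j\in W_t}\frac{(Ca^{(j)})_j^2}{R_j(1+R_j)^2}\ge\frac1m\cdot\frac{m^2\Gamma^2(\phi_t-1)_+^2}{18m\Gamma}.
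\]
Together these give the recursion
\[
\phi_{t+1}\le\Bigl(1-\frac2{m_t}\Bigr)\phi_t+\frac1m-\frac{(\phi_t-1)_+^2}{18m}.
\]
If $\phi_t<10$, then $\phi_{t+1}\le11$. If $\phi_t\ge10$, then $\phi_{t+1}\le\phi_t-\phi_t^2/(30m)$. So once $\phi_t\le11$ it stays there, and until then $1/\phi_t$ grows by at least $1/(30m)$ per step. Hence $\phi_t\le\max(11,30m/t)\le240d$ for $t\ge m_0$. For our random sets this means
\begin{equation}\label{eq:oneside}
\E\sum_{l,l'\in W}c_lc_{l'}C^r_{ll'}\prod_{r'\ne r}\Theta_l^{r'}\Theta_{l'}^{r'}\le240\,dm\Lambda^{2d-2}.
\end{equation}

\paragraph{Putting the bounds together.}
Let $\cE$ be the event that $|\Theta_l^r|\le e\Lambda$ and $|C^r_{ll'}|\le e\Lambda^2$ for all $r$ and all $l,l'\in W$. By~\eqref{eq:moments} and Markov's inequality, $\Pr[\cE^c]\le2dm^2e^{-Q}\le e^{-8L}$. On $\cE$ we have $R_j\le2$. So~\eqref{eq:frob}, together with the diagonal terms, gives
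\[
\E\Bigl[\mathbf 1_{\cE}\sum_{l,l'\in W}(C^r_{ll'})^2\Bigr]\le300\,dm\Lambda^2 .
\]
Consider one of the at most $2^d$ terms in the expansion of~\eqref{eq:null} that have at least two factors $C$. On $\cE$, apply Cauchy--Schwarz to two of those factors and bound the rest pointwise. Off $\cE$, use H\"older's inequality and~\eqref{eq:moments}. The term has absolute value at most
\[
(e\Lambda)^{2d-4}\cdot300\,dm\Lambda^2+m^2\Lambda^{2d}e^{-4L}.
\]
The $d$ terms with exactly one factor $C$ appear in~\eqref{eq:null} with a minus sign. So the upper bound~\eqref{eq:oneside} is the one needed to bound $\E U^2$ from above. Since $2e^2<16$, we conclude that
\[
\E U^2=O\bigl(d^2(4\Lambda)^{2d-2}m\bigr).
\]
By~\eqref{eq:first}, the left side in Theorem~\ref{thm:level} is $O(d(4\Lambda)^{d-1}\sqrt m)$. As $d\le L$ and $4\Lambda=8L^2\delta/\rho$, this is at most $L^2(L^3\delta/\rho)^{d-1}\sqrt m$.\qed

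\end{document}
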